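# The Communication Cost of Near-Optimal Control over Hypergraphic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable cooperative multi-agent reinforcement learning (MARL) tries to match a centralized controller without collecting the global state. Existing guarantees for hypergraph-localized methods bound the loss of one update, but do not say how much the agents must communicate to act near-optimally. In this paper, we answer this question for every weighted hypergraph of bounded rank, up to polynomial changes in the accuracy. The answer is a metric entropy of the hypergraph, which we call its *parity capacity* $K$. If $\mathrm{poly}(1/\epsilon)\,(1+K(\mathrm{poly}(\epsilon)))$ agents announce their states at each step, the team comes within $\epsilon$ of the centralized optimum. The agents may be heterogeneous and strongly coupled, and their noise may be arbitrarily correlated. Conversely, even a coordinator that sees the whole state needs a comparable number of bits. On graphs, the capacity is determined by the number of large eigenvalues, so a constant number of speakers suffices on good expanders. Three-way interactions behave differently: some $n$-agent hypergraphs need $n^{\Omega(1/\log\log n)}$ bits, although their pairwise projections need only $O(1)$.

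## 1 Introduction

Bandwidth is a basic obstacle to cooperative control at scale. A centralized controller reads $n$ states and sends $n$ actions at every step. Scalable methods use the interaction structure to avoid this, which raises the question of how much communication a given structure requires.

Existing answers cover particular structures. Networked MARL truncates to graph neighborhoods, but every agent still transmits (Qu et al., 2022). Subsampling is justified for mean-field and graphon models (Anand et al., 2025; 2026), and common noise has been treated in non-exchangeable mean-field limits (Mekkaoui & Pham, 2026). Jackson & Lacker (2023) allow general interactions, but assume independent noise and convex or small costs. Closest to our question, Cummings et al. (2016) define *coordination complexity*, the number of bits that an omniscient coordinator must broadcast. They nearly determine it for matchings, and bound it for one-shot separable convex programs by the number of coupling constraints.

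Hypergraphs describe the group interactions that graph models omit. HygRL (Anonymous, 2026) trains on overlapping hyperedges and executes without communication. Its motivation is that overlapping groups permit scalable coordination, and that projecting them onto pairs loses essential information. Its analysis compares consecutive iterates, however, and does not compare them with the centralized optimum.

In this paper, we characterize the communication needed to approach that optimum. To our knowledge, no such characterization was known even for graphs and a single time step. Our contributions are as follows.

**(i) A sampling protocol for every hypergraph.** The number of speakers depends on the hypergraph only through its parity capacity (Theorem 1). We assume no convexity, symmetry, weak coupling or independence between agents.

**(ii) A converse for every hypergraph.** The same capacity bounds every protocol from below, including protocols with an omniscient coordinator (Theorem 2).

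**(iii) A separation between pairwise and higher-order networks.** We evaluate the capacity of every graph in spectral terms (Theorem 3). We then show that three-way interactions can be far more expensive than their pairwise projections (Theorem 4, Corollary 2).

## 2 Model Formulation

Let $\mathcal H=(\mathcal N,\mathcal E)$ be a hypergraph on $n$ agents, with hyperedges of size at most $k\ge2$ and weights $w_e>0$. We assume that the degrees $d_i=\sum_{e\ni i}w_e$ are positive and sum to one, and we write $w_{i,e}=w_e/d_i$. Each agent has a finite state set $\mathcal S$ and a finite action set $\mathcal A$. We write $\mathcal Z=\mathcal S\times\mathcal A$ and $z=(s,a)\in\mathcal Z^n$. For $u\in(\mathbb R^p)^n$ and $s,s'\in\mathcal S^n$, let

$$\|u\|=\sum_i d_i|u_i|_1,\qquad \mathrm{ham}(s,s')=\sum_i d_i\mathbf 1[s_i\ne s_i'].$$

A **field** with finite alphabet $\mathcal X$ and dimension $p$ is a map $m:\mathcal X^n\to(\mathbb R^p)^n$ of the form

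$$m_i(x)=\sum_{e\ni i}w_{i,e}\,\phi_{i,e}(x_{e\setminus i}),\qquad \phi_{i,e}:\mathcal X^{e\setminus i}\to[-1,1]^p.$$

Thus $m_i$ averages the effects of the groups that contain $i$. The functions $\phi_{i,e}$ may all be different.

**Definition 1 (Environment on $\mathcal H$).** *An MDP with reward $r$, kernel $P$ and discount $\gamma\in[0,1)$ is an environment on $\mathcal H$ with errors $(\epsilon_p,\epsilon_r)$ if there are a field $m$ with alphabet $\mathcal Z$, a random variable $\xi$ with a fixed law, and functions $r_i\in[-1,1]$ and $f_i\in\mathcal S$ with the following properties. Write $f(z,u,\xi)=(f_i(z_i,u,\xi))_{i}$.*

***(i):** For all $z$, $\;|r(z)-\sum_i d_i\,r_i(z_i,m(z))|\le\epsilon_r$.*

***(ii):** For all $z$, the next state $s'\sim P(\cdot|z)$ can be coupled with $\xi$ so that $\mathbb E\,\mathrm{ham}(s',f(z,m(z),\xi))\le\epsilon_p$.*

***(iii):** For all $z$ and all $u,u'$ in the range of $m$, both $\sum_i d_i|r_i(z_i,u)-r_i(z_i,u')|$ and $\mathbb E\,\mathrm{ham}(f(z,u,\xi),f(z,u',\xi))$ are at most $L\|u-u'\|$.*

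We call $(m,r_i,f_i,\xi)$ the *surrogate*, and the environment *exact* if $\epsilon_p=\epsilon_r=0$. The noise $\xi$ is unobserved and may correlate the agents in any way. Condition (iii) is the Lipschitz-in-expectation condition of mean-field control (Motte & Pham, 2022), and $L$ need not be small. Throughout, $C$ and $c$ denote positive constants that depend only on $(k,|\mathcal S|,|\mathcal A|,p,L,\gamma)$.

**Discussion.** In the model of Anonymous (2026), each hyperedge has a surrogate kernel $P_e$ with total variation error $\epsilon_p(e)$, and the normalized reward is close to $\sum_e w_er_e(z_e)$ with $|r_e|\le1$. Order $\mathcal S$, and suppose that $s_i'$ is the $\xi_i$-quantile of its own marginal law, where the $\xi_i$ are uniform with any fixed joint law. Let $\phi_{i,e}$ list, for each value of $z_i$, the number $r_e/|e|$ and the distribution function of the $i$-th marginal of $P_e$. The quantiles of two distribution functions $F,F'$ differ with probability at most $\sum_s|F(s)-F'(s)|$. Hence Definition 1 holds with $L=1$ and $\epsilon_p\le|\mathcal S|\sum_e|e|w_e\epsilon_p(e)$.

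Our definition is more permissive in one respect: only the average of an agent's surrogate kernels must be accurate. It is more restrictive in another: the agents cannot steer the law of $\xi$. Proposition 1 shows that this restriction cannot simply be dropped.

**Definition 2 (Protocols).** *In a **$B$-bit protocol**, a coordinator that sees the entire history broadcasts $B$ bits per step. Each agent acts on its own history, the broadcasts, and private and shared randomness. In an **$M$-speaker protocol** there is no coordinator. At each step, at most $M$ agents, chosen by shared randomness independently of the state, announce their own states. The **loss** of a protocol is the optimal centralized discounted return minus its own expected return.*

An $M$-speaker protocol is an $M\lceil\log_2|\mathcal S|\rceil$-bit protocol.

**Definition 3 (Parity Capacity).** *A **parity field** is a map on $\{\pm1\}^n$ of the form*

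$$h_i(x)=\sum_{e\ni i}w_{i,e}\,\sigma_{i,e}\prod_{j\in e\setminus i}x_j,\qquad\sigma_{i,e}\in[-1,1].$$

*The capacity $K(\epsilon)$ is the binary logarithm of the largest number of points in the range of a single parity field whose pairwise distances in $\|\cdot\|$ exceed $\epsilon$.*

**Remark.** The capacity depends only on the weighted hypergraph. It is nonincreasing in $\epsilon$ and at most $n$. It counts the global patterns that the agents can distinguish by averaging parity checks over their own groups.

## 3 Our Method

### 3.1 Algorithmic Overview

A *table* over a finite set $\mathcal X$ is an array $g=(g_i(x))_{i\in\mathcal N,x\in\mathcal X}$. It gives each $x\in\mathcal X^n$ the additive score $g(x)=\sum_i d_ig_i(x_i)$. The optimal critic is generally far from additive. We show, however, that its *differences* are bounded by a maximum of additive scores, taken over a family whose size is controlled by $K$. The agents therefore only need to learn about these scores.

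Fix a horizon $T$ and a precision $\eta\in(0,1)$, and set

$$\kappa=1+K(\eta),\qquad\theta=\eta^4/\kappa,\qquad U=\{i:d_i\le\theta\}.$$

At most $1/\theta$ agents lie outside $U$. Let $Q_T$ be the optimal $T$-step action-value function of the surrogate. Appendix A.4 derives from it a finite dictionary $\mathcal D$ of tables over $\mathcal Z$. For tables $g,h$ and the temperature $\tau=\eta$, define

$$\pi_i^g(a_i|s_i)\propto e^{g_i(s_i,a_i)/\tau},\qquad \psi_{g,h}(s)=\sum_{i\in U}d_i\sum_{a_i}\pi_i^g(a_i|s_i)\,h_i(s_i,a_i).\tag{1}$$

**Algorithm 1: Sampled execution (one step, with a common tie-breaking rule)**

1. Draw $M=\lceil2\eta^{-2}\ln(2|\mathcal D|^2)\rceil$ agents independently from $d$, using shared randomness.
2. These agents and the agents outside $U$ announce their states.
3. For all $g,h\in\mathcal D$, form the unbiased sample-mean estimate $\hat\psi_{g,h}$ of $\psi_{g,h}(s)$.
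4. Among the states that agree with $s$ outside $U$, choose $\hat s$ minimizing $\max_{g,h\in\mathcal D}|\psi_{g,h}(\hat s)-\hat\psi_{g,h}|$.
5. Choose $\hat a$ maximizing $Q_T(\hat s,\cdot)$.
6. Choose $g\in\mathcal D$ minimizing $\max_{h\in\mathcal D}\big[\sum_{i\in U}d_ih_i(\hat s_i,\hat a_i)-\psi_{g,h}(\hat s)\big]$.
7. Each $i\notin U$ plays $\hat a_i$. Each $i\in U$ independently plays $a_i\sim\pi_i^g(\cdot|s_i)$.

### 3.2 From a Joint Action to Local Policies

Every agent can carry out lines 3–6 from the announcements. The reconstruction $\hat s$ may be wrong in most coordinates, so playing $\hat a$ directly could fail. Line 6 replaces $\hat a$ with local policies that score almost as well on every table at once. Each agent then applies its policy to its true state.

**Discussion.** Several ingredients have precedents. Extending a solution from a sample goes back to Goldreich et al. (1998). Cummings et al. (2016) use regularization to make a broadcast determine the local responses. Measuring gradients by Gaussian width comes from nonlinear large deviations (Chatterjee & Dembo, 2016; Eldan, 2018). Bei & Wu (2026) compare static sampled optima through support functions and contraction. Our main step is to show that a width bound inherited from the hypergraph survives Bellman backups under arbitrarily correlated noise.

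## 4 Theoretical Analysis

We first bound the cost of Algorithm 1, and then show that no protocol does substantially better. Throughout this section, $\epsilon\in(0,1/2]$.

**Theorem 1.** *For every environment on $\mathcal H$, Algorithm 1 with suitable $T$ and $\eta$ uses at most*

$$\epsilon^{-C}\big(1+K(\epsilon^C)\big)$$

*speakers per step. From every initial state, its loss is at most $\epsilon+\epsilon^{-C}\epsilon_p+C\epsilon_r$.*

**Theorem 2.** *Fix $\gamma$. Suppose that every exact environment on $\mathcal H$ with $|\mathcal S|=|\mathcal A|=2$ and $p=L=1$ has, for each initial distribution, a $B$-bit protocol with loss at most $\epsilon$. Then*

$$K(13\cdot2^k\epsilon)\le C\epsilon^{-4}(1+B).$$

Now fix $\gamma$ and upper bounds on $|\mathcal S|,|\mathcal A|,p,L$ that admit the environments of Theorem 2. Let $B_{\mathcal H}(\epsilon)$ be the least number of bits per step that achieves loss at most $\epsilon$ in every exact environment on $\mathcal H$ within these bounds, for every initial distribution.

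**Corollary 1.** *For every weighted hypergraph,*

$$c\,\epsilon^4K(C\epsilon)-1\;\le\;B_{\mathcal H}(\epsilon)\;\le\;\epsilon^{-C}\big(1+K(\epsilon^C)\big).$$

*In particular, take any sequence of hypergraphs of bounded rank and any numbers $b_n\ge1$. Then $O_\epsilon(b_n)$ bits suffice for every $\epsilon$ if and only if $K(\epsilon)=O_\epsilon(b_n)$ for every $\epsilon$.*

**Discussion.** The lower bound uses one step, binary agents and an omniscient coordinator. The upper bound covers coupled dynamics and uses only announcements of raw states. Up to polynomial changes in $\epsilon$, dynamics therefore do not make coordination harder, and a coordinator does not make it easier.

The next result explains why Definition 1 fixes the law of the noise.

**Proposition 1.** *There is an MDP with $|\mathcal S|=6$ and $|\mathcal A|=2$ in which every pair of agents has an exact surrogate kernel and the reward is an average over pairs, yet every $(n-2)$-bit protocol has loss at least $\gamma(1/8-(n-1)^{-1/2})$.*

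The proofs are in Appendix A.

## 5 Case Studies

We now evaluate the capacity. The proofs are in Appendix B.

### 5.1 Pairwise Networks

Suppose that every hyperedge has size two. The random walk matrix $\mathsf P(i,j)=w_{\{i,j\}}/d_i$ is self-adjoint on $L^2(d)$. For $J\subseteq\mathcal N$, let $\mathsf P_J$ be $\mathsf P$ with the rows and columns outside $J$ set to zero. Define the *robust threshold rank*

$$\rho(\lambda)=\min_{J:\;d(\mathcal N\setminus J)\le\lambda}\#\{\text{eigenvalues of }\mathsf P_J\text{ of absolute value}>\lambda\}.$$

**Theorem 3.** *For every weighted graph and all $\lambda,\epsilon\in(0,1)$,*

$$K(\lambda^5/32)\ge\lambda^5\rho(\lambda)/32,\qquad K(\epsilon)\le C\epsilon^{-8}\big(1+\rho(\epsilon^2/32)\big).$$

**Discussion.** If all nontrivial eigenvalues are at most $\epsilon^C$ in absolute value, then $\mathrm{poly}(1/\epsilon)$ speakers coordinate the entire network. Such graphs can have degree independent of $n$. On a cycle, interlacing gives $\rho(1/10)=\Omega(n)$, so the cost is linear. The geometry is reversed when messages have limited range and unlimited length: there, efficient coordination requires amenable graphs such as cycles (Hutchcroft et al., 2026).

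### 5.2 Higher-Order Networks

Let $\delta=\max_{i\ne j}\sum_{e\supseteq\{i,j\}}w_{i,e}$ be the largest influence of one agent on another. The *projection* of a 3-uniform hypergraph is the graph with edge weights $\frac12\sum_{e\supseteq\{i,j\}}w_e$.

**Theorem 4.**

*(a) Every hypergraph satisfies $K(\epsilon)\le1+3n(64k\delta/\epsilon^2)^{1/(k-1)}$.*

*(b) Every 3-uniform hypergraph satisfies $K(\epsilon)\le C(n\delta)^2\epsilon^{-2}\ln(2n)$. The complete one satisfies $K(\epsilon)\le C\epsilon^{-2}$.*

*(c) The hypergraph of affine lines of $\mathbb F_3^\ell$ has $\delta=2/(n-1)$, projects onto the complete graph, and satisfies $K(c)\ge c\ln n$.*

*(d) For infinitely many $n$ there is a 3-uniform hypergraph with $K(c)\ge n^{c/\ln\ln n}$ whose projection has all nontrivial eigenvalues $o(1)$ in absolute value.*

Combining part (d) with Theorem 3 and Corollary 1 gives the separation.

**Corollary 2.** *There are $\epsilon_0>0$ and 3-uniform hypergraphs $\mathcal H_n$ with projections $G_n$ such that, for each fixed $\epsilon$ and all large $n$ in the sequence,*

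$$B_{G_n}(\epsilon)\le\epsilon^{-C},\qquad B_{\mathcal H_n}(\epsilon_0)\ge n^{c/\ln\ln n}.$$

### 5.3 Summary

By part (a), $o(n)$ speakers suffice whenever $\delta\to0$. Heavy overlap therefore helps, provided that the groups of an agent involve different partners. The table gives the worst-case cost at a fixed small accuracy.

| Structure | Bits per step | Bits for its projection |
|---|---|---|
| Cycle | $\Theta(n)$ | – |
| Sufficiently good expander graph | $O(1)$ | – |
| Complete 3-uniform hypergraph | $O(1)$ | $O(1)$ |
| Lines of $\mathbb F_3^\ell$ | $\Theta(\log n)$ | $O(1)$ |
| Hypergraph of Theorem 4(d) | $n^{\Omega(1/\log\log n)}$ | $O(1)$ |

The third and fourth rows have the same weighted projection, so the projection does not determine the cost.

## 6 Conclusion

We showed that the parity capacity of a hypergraph governs the communication needed for near-optimal control. It is spectral for graphs, and three-way interactions can make it much larger than pairwise data suggest. The results concern communication only: the surrogate is assumed known, and Algorithm 1 need not be computationally efficient. The exponent $C$ depends on the discount factor and is not optimized. The worst-case capacity for $k\ge4$ and $\delta=O(1/n)$ remains open.

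## A Proofs of Theoretical Results

### A.1 Basic Concepts

A value of a field of dimension $p$ is a table over $\{1,\dots,p\}$. For $U\subseteq\mathcal N$, a bounded set $\mathcal G$ of tables over $\mathcal X$, and independent standard Gaussians $G_{i,x}$, define

$$|g|_U^2=\sum_{i\in U}d_i\sum_xg_i(x)^2,\qquad W_U(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\sum_{i\in U}\sqrt{d_i}\sum_xG_{i,x}\,g_i(x).$$

We have $W_U\le W_{\mathcal N}$ and $\|g\|\le|\mathcal X|^{1/2}|g|_{\mathcal N}$. Sums and finite expectations of sets are Minkowski sums. We use the following standard facts (Vershynin, 2018).

**(W1)** $W_U$ is additive, positively homogeneous, and unchanged by taking closed convex hulls.

**(W2)** (Sudakov–Fernique.) A map that is $\Lambda$-Lipschitz for $|\cdot|_U$ multiplies $W_U$ by at most $\Lambda$.

**(W3)** (Gaussian concentration.) If all entries lie in $[-b,b]$, then
$$W_U\Big(\bigcup_{j\le M}\mathcal G_j\Big)\le\max_jW_U(\mathcal G_j)+b\sqrt{2|\mathcal X|\ln M}.$$

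**(W4)** (Sudakov minoration.) If $M$ points of $\mathcal G$ are pairwise more than $\eta$ apart in $|\cdot|_U$, then $\ln M\le CW_U(\mathcal G)^2/\eta^2$, with $C$ absolute.

**(W5)** If $d_i\le\theta$ on $U$ and the $Y_i$ are independent random vectors in the Euclidean unit ball of $\mathbb R^{\mathcal X}$, then
$$\mathbb E\sup_{g\in\mathcal G}\sum_{i\in U}d_i\langle Y_i-\mathbb EY_i,g_i\rangle\le3\sqrt\theta\,W_U(\mathcal G).$$

For (W5), Gaussian symmetrization bounds the left side by $\sqrt{2\pi}\,\mathbb E\sup_g\sum_{i\in U}G_id_i\langle Y_i,g_i\rangle$. Conditionally on $Y$, Sudakov–Fernique bounds this expectation by $\sqrt\theta\,W_U(\mathcal G)$.

### A.2 Technical Lemmas

The first lemma shows that parity fields control all fields.

**Lemma 1.** *Let $m$ be a field with alphabet $\mathcal X$ and dimension $p$, and let $C_1=p|\mathcal X|^{k-1}$. There is a set $\mathcal G$ with entries in $[-C_1,C_1]$ and $W_{\mathcal N}(\mathcal G)\le C_1\sqrt{2K(\eta)}$ such that every value of $m$ is within $C_1\eta$ of $\mathcal G$ in $\|\cdot\|$. If $M$ values of $m$ are pairwise more than $3C_1\eta$ apart, then $\ln M\le CpK(\eta)/\eta^2$.*

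*Proof.* First let $p=1$. Let $\chi_j(v)$, for $j\in\mathcal N$ and $v\in\mathcal X$, be independent uniform signs. Since $\mathbb E\chi_j(x_j)\chi_j(v)=\mathbf 1[x_j=v]$, we have

$$m(x)=|\mathcal X|^{k-1}\,\mathbb E_\chi\,h^\chi\big((\chi_j(x_j))_j\big),$$

where $h^\chi$ is the parity field with coefficients

$$\sigma_{i,e}=|\mathcal X|^{1-k}\sum_{v\in\mathcal X^{e\setminus i}}\phi_{i,e}(v)\prod_{j\in e\setminus i}\chi_j(v_j).$$

The range of $h^\chi$ has an $\eta$-net $\mathcal F^\chi$ with at most $2^{K(\eta)}$ points. By (W3), its width is at most $\sqrt{2K(\eta)}$. Take $\mathcal G=|\mathcal X|^{k-1}\mathbb E_\chi\mathcal F^\chi$ and apply (W1). For general $p$, take the product of these sets over the $p$ coordinates.

Values more than $3C_1\eta$ apart have approximants more than $C_1\eta/\sqrt p$ apart in $|\cdot|_{\mathcal N}$. Hence (W4) gives the last claim. □

The next lemma bounds the change of a field by additive scores. It uses the fact that the gradient of a sum over hyperedges is again a field on the same hypergraph.

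**Lemma 2.** *For the field $m$ of an environment, there is a set $\mathcal G^m$ of tables over $\mathcal Z$, with entries in $[-C,C]$ and $W_{\mathcal N}(\mathcal G^m)\le C\sqrt\kappa$, such that for all $z,z'$,*

$$\|m(z)-m(z')\|\le\sup_{g\in\mathcal G^m}[g(z)-g(z')]+C\eta.$$

*Proof.* For $v\in(\{\pm1\}^p)^n$ and $y\in\mathcal Z^n$, put $\Psi_v(y)=\sum_id_i\langle v_i,m_i(y)\rangle$ and

$$\Gamma^{v,y}_j(x)=\sum_{e\ni j}w_{j,e}\sum_{i\in e\setminus j}\big\langle v_i,\phi_{i,e}(x,y_{e\setminus\{i,j\}})\big\rangle,$$

where $x\in\mathcal Z$ occupies coordinate $j$. Then

$$\Psi_v(x,y_{-j})-\Psi_v(x',y_{-j})=d_j\big[\Gamma^{v,y}_j(x)-\Gamma_j^{v,y}(x')\big].$$

The map $(v,y)\mapsto\Gamma^{v,y}/(kp)$ is a single field, with alphabet $\{\pm1\}^p\times\mathcal Z$ and dimension $|\mathcal Z|$. Let $\mathcal G^m$ be $kp$ times the set that Lemma 1 provides for it.

Given $z,z'$, choose $v$ with $\|m(z)-m(z')\|=\Psi_v(z)-\Psi_v(z')$. Let $y^t$ have independent coordinates, equal to $z_j$ with probability $t$ and to $z'_j$ otherwise. Differentiating $\mathbb E\Psi_v(y^t)$ gives

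$$\Psi_v(z)-\Psi_v(z')=\int_0^1\mathbb E\big[\Gamma^{v,y^t}(z)-\Gamma^{v,y^t}(z')\big]\,dt.$$

Each $\Gamma^{v,y}$ is within $C\eta$ of $\mathcal G^m$, which proves the claim. □

**Lemma 3.** *Let $\mathcal G$ be a compact convex set of tables over $\mathcal Z$, and let $\tau>0$ in (1). Write $\hat g_i(s_i)=\max_{a_i}g_i(s_i,a_i)$. For all $(s,a)$ and $s'$, there is $g\in\mathcal G$ such that every $h\in\mathcal G$ satisfies*

$$\sum_{i\in U}d_ih_i(s_i,a_i)-\psi_{g,h}(s')\le\sum_{i\in U}d_i\big[\hat g_i(s_i)-\hat g_i(s_i')\big]+\tau\ln|\mathcal A|.$$

*Proof.* Let $g$ maximize over $\mathcal G$ the function

$$\sum_{i\in U}d_i\Big[g_i(s_i,a_i)-\tau\ln\sum_{a'\in\mathcal A}e^{g_i(s_i',a')/\tau}\Big].$$

Its derivative at $g$ in the direction $h$ is the left side of the claim. By first-order optimality, this linear function of $h$ is largest over $\mathcal G$ at $h=g$. At $h=g$, use $g_i(s_i,a_i)\le\hat g_i(s_i)$ and the fact that a softmax average is at least the maximum minus $\tau\ln|\mathcal A|$. □

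### A.3 Bellman Backups

Here $\kappa$, $\theta$ and $U$ are as in Section 3.

**Definition 4.** *A function $\Phi:\mathcal X^n\to\mathbb R$ is **$(b,W,\alpha)$-regular** if there is a nonempty compact convex set $\mathcal G$ of tables, with entries in $[-b,b]$ and $W_U(\mathcal G)\le W$, such that for all $x,x'$,*

$$\Phi(x)-\Phi(x')\le\alpha+\max_{g\in\mathcal G}[g(x)-g(x')].$$

We call $\mathcal G$ a *witness*. Regularity implies $|\Phi(x)-\Phi(x')|\le\alpha+2b\,\mathrm{ham}(x,x')$.

**Lemma 4.** *If $Q$ is $(b,W,\alpha)$-regular, then $V(s)=\max_aQ(s,a)$ is $(b,W,\alpha+3\sqrt\theta W)$-regular.*

*Proof.* Let $\mathcal G$ be a witness for $Q$. Consider the tables over $\mathcal S$ that equal $\hat g$ on $U$ for some $g\in\mathcal G$ and have arbitrary entries in $[-b,b]$ outside $U$. Let $\mathcal G'$ be their closed convex hull. The map $g\mapsto\hat g$ is 1-Lipschitz, so $W_U(\mathcal G')\le W$.

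Given $s,s'$, let $a$ be optimal at $s$, and take $g$ from Lemma 3. Put $a_i'=a_i$ outside $U$, and draw $a_i'\sim\pi_i^g(\cdot|s_i')$ independently on $U$. Regularity, (W5) and Lemma 3 give

$$\begin{aligned}V(s)-V(s')&\le\alpha+\mathbb E\max_{h\in\mathcal G}[h(s,a)-h(s',a')]\\&\le\alpha+3\sqrt\theta W+\tau\ln|\mathcal A|+\sum_{i\in U}d_i[\hat g_i(s_i)-\hat g_i(s_i')]+2b\sum_{i\notin U}d_i\mathbf 1[s_i\ne s_i'].\end{aligned}$$

The last two sums together equal $g'(s)-g'(s')$ for some $g'\in\mathcal G'$. Bound them by the maximum over $\mathcal G'$ and let $\tau\to0$. □

**Lemma 5.** *If $V$ is $(b,W,\alpha)$-regular with $b\ge1$, then*

$$Q(z)=\sum_id_ir_i(z_i,m(z))+\gamma\,\mathbb EV(f(z,m(z),\xi))$$

*is $(Cb,\;CW+Cb\sqrt\kappa/\eta,\;\alpha+Cb\eta)$-regular.*

*Proof.* The range of $m$ is finite, so we may assume that $\xi$ takes finitely many values. By Lemma 1, this range contains a $C\eta$-net $\mathcal U$ with $\ln|\mathcal U|\le C\kappa/\eta^2$. Let $\mathcal G$ be a witness for $V$. For $u\in\mathcal U$, define tables over $\mathcal Z$ by $r_i^u(x)=r_i(x,u)$ and $g_i^{u,\xi}(x)=g_i(f_i(x,u,\xi))$, and put

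$$\mathcal G^u=\{r^u\}+\gamma\,\mathbb E_\xi\{g^{u,\xi}:g\in\mathcal G\}.$$

The map $g\mapsto g^{u,\xi}$ is $|\mathcal Z|^{1/2}$-Lipschitz. Hence (W1)–(W3) give

$$W_U\Big(\bigcup_u\mathcal G^u\Big)\le CW+Cb\sqrt\kappa/\eta.$$

Given $z,z'$, put $\Delta=\|m(z)-m(z')\|$ and choose $u\in\mathcal U$ nearest to $m(z)$. Then $\|m(z)-u\|+\|m(z')-u\|\le\Delta+C\eta$. Drive both transitions with the same $\xi$, and apply the regularity of $V$ for each value of $\xi$. Then replace both $m(z)$ and $m(z')$ by $u$, in the rewards and inside the scores. Condition (iii) and the bound $|g(s)-g(s')|\le2b\,\mathrm{ham}(s,s')$ give

$$\begin{aligned}Q(z)-Q(z')\le{}&r^u(z)-r^u(z')+\gamma\,\mathbb E_\xi\max_{g\in\mathcal G}\big[g^{u,\xi}(z)-g^{u,\xi}(z')\big]\\&+\alpha+L(1+2b)(\Delta+C\eta).\end{aligned}$$

The first line of the right side equals $\max_{g\in\mathcal G^u}[g(z)-g(z')]$. Bound $\Delta$ by Lemma 2. The closed convex hull of $\big(\bigcup_u\mathcal G^u\big)+L(1+2b)\mathcal G^m$ is then the required witness. □

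### A.4 Theorem 1

Start from $V_0=0$, which is $(1,0,0)$-regular. Let $Q_t$ be the surrogate backup of $V_{t-1}$, and let $V_t=\max_aQ_t$. Since $\sqrt\theta\cdot\sqrt\kappa/\eta=\eta$, induction with Lemmas 4 and 5 shows that

$$Q_T\text{ and }V_T\text{ are }(\Lambda,\;\Lambda\sqrt\kappa/\eta,\;\Lambda\eta)\text{-regular},\qquad\Lambda=C^T\ge1.$$

Let $\mathcal G$ be a witness for $Q_T$. Define $\mathcal D$ as a maximal subset of $\mathcal G$ whose pairwise distances in $|\cdot|_U$ exceed $\eta^2$. It is an $\eta^2$-net, and (W4) gives $\ln|\mathcal D|\le C\Lambda^2\kappa/\eta^6$. The number of speakers is therefore at most

$$M+1/\theta\le C\Lambda^2\kappa/\eta^8.\tag{2}$$

**Lemma 6.** *Suppose that $s$ and $\hat s$ agree outside $U$, and let $D=\max_{g,h\in\mathcal D}|\psi_{g,h}(s)-\psi_{g,h}(\hat s)|$. Run lines 5–6 at $\hat s$ and line 7 at $s$. Then*

$$\mathbb EQ_T(s,a)\ge V_T(\hat s)-D-C\Lambda\eta.$$

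*Proof.* Apply Lemma 3 to $(\hat s,\hat a)$ and $s'=\hat s$, obtaining $g^*\in\mathcal G$. Let $g^\circ\in\mathcal D$ be within $\eta^2$ of $g^*$. Softmax is $(2/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\tau=\eta$. Hence $|\psi_{g^\circ,h}-\psi_{g^*,h}|\le2\Lambda\eta$ for all $h\in\mathcal G$. The minimum in line 6 is thus at most $\eta\ln|\mathcal A|+2\Lambda\eta$.

Let $g$ be the minimizer in line 6. The agents outside $U$ contribute equally to $h(\hat s,\hat a)$ and $h(s,a)$. Regularity and (W5) therefore give

$$V_T(\hat s)-\mathbb EQ_T(s,a)\le4\Lambda\eta+\max_{h\in\mathcal G}\Big[\sum_{i\in U}d_ih_i(\hat s_i,\hat a_i)-\psi_{g,h}(s)\Big].$$

Restricting $h$ to $\mathcal D$ costs at most $2\eta^2$. Replacing $\psi_{g,h}(s)$ by $\psi_{g,h}(\hat s)$ costs at most $D$. What remains is the minimum in line 6. □

*Proof of Theorem 1.* Exchanging $s$ and $\hat s$ in Lemma 6 gives $V_T(\hat s)\ge V_T(s)-D-C\Lambda\eta$. The true state is a candidate in line 4, so $D\le2\max_{g,h}|\hat\psi_{g,h}-\psi_{g,h}(s)|$. The sampled terms lie in $[-\Lambda,\Lambda]$, so Hoeffding's lemma and the choice of $M$ give $\mathbb ED\le2\Lambda\eta$. Algorithm 1 therefore defines a stationary randomized policy $\pi$ with

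$$\mathbb E_{a\sim\pi(s)}Q_T(s,a)\ge V_T(s)-C\Lambda\eta\quad\text{for all }s.\tag{3}$$

We now pass to the true environment. Conditions (i) and (ii), the regularity of $V_T$, and the bound $\gamma\|V_T-V_{T-1}\|_\infty\le\gamma^T$ give

$$\big|r(z)+\gamma\,\mathbb E_{s'\sim P(\cdot|z)}V_T(s')-Q_T(z)\big|\le\zeta:=\epsilon_r+2\Lambda\epsilon_p+\Lambda\eta+\gamma^T.$$

Iterating the Bellman operators and using (3), we obtain

$$V^*\le V_T+\frac{\zeta}{1-\gamma},\qquad V^\pi\ge V_T-\frac{\zeta+C\Lambda\eta}{1-\gamma}.$$

Take the least $T\ge1$ with $\gamma^T\le(1-\gamma)\epsilon/4$. Then $\Lambda\le\epsilon^{-C}$. Take $\eta=\epsilon^{C'}$, with a constant $C'$ large enough that the terms in $\Lambda\eta$ total at most $\epsilon/2$. This gives the loss bound. The speaker bound follows from (2) and the monotonicity of $K$. □

### A.5 Theorem 2

Fix a parity field $h$ with coefficients $\sigma$. In this subsection, let $\theta=\epsilon^2/(1+B)$, $U=\{i:d_i\le\theta\}$ and $\langle x,v\rangle_d=\sum_id_ix_iv_i$.

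**Separating observers from actors.** For $I\subseteq\mathcal N$, let $h^I$ be the parity field with coefficients

$$2^{|e|-k}\sigma_{i,e}\,\mathbf 1[i\in U,\ e\cap I=\{i\}].$$

Its values are supported on $I\cap U$, and it depends only on the coordinates outside $I$. For a uniformly random $I$,

$$h_i=2^k\,\mathbb E_Ih_i^I\quad\text{for all }i\in U.\tag{4}$$

**The environments.** Fix $I$, and let $\mathcal S=\mathcal A=\{\pm1\}$. Let $\mu$ be any distribution on the states that equal $1$ outside $I$. Draw the state afresh from $\mu$ at each step, including the first, and give the reward $\langle s,h^I(a)\rangle_d$. This is an exact environment with $m(z)=h^I(a)$, $r_i(z_i,u)=s_iu_i$, $f_i=\xi_i$ and $p=L=1$.

Actions do not affect future states, so the loss of a protocol is at least its loss in the first step. Fix the randomness of the protocol. The first actions of the agents outside $I$ are then functions of the message. Hence $h^I(a)$ lies in a list $\mathcal L$ of at most $2^B$ values of $h^I$.

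By hypothesis, for every $\mu$ some list has expected regret at most $\epsilon$. The minimax theorem gives a distribution over lists whose expected regret is at most $\epsilon$ at every such state $s$. With $\mathcal K^I=\mathbb E\,\mathrm{conv}\,\mathcal L$, this and (W1), (W3) say that

$$\max_{v\in\mathcal K^I}\langle s,v\rangle_d\ge\max_a\langle s,h^I(a)\rangle_d-\epsilon,\qquad W_{\mathcal N}(\mathcal K^I)\le\sqrt{2B}.\tag{5}$$

**From regret to distance.** Given $x\in[-1,1]^I$, draw independent signs $s_i$ with means $x_i$. By (5) and (W5), every $a$ satisfies

$$\langle x,h^I(a)\rangle_d\le\mathbb E\max_{v\in\mathcal K^I}\langle s,v\rangle_d+\epsilon\le\max_{v\in\mathcal K^I}\langle x,v\rangle_d+3\sqrt{2B\theta}+\epsilon.$$

The last two terms total at most $6\epsilon$. By convex separation, every value of $h^I$ is within $6\epsilon$ of $\mathcal K^I$ in $\|\cdot\|$.

Let $\mathcal B$ consist of the vectors in $[-1,1]^n$ that vanish on $U$. Its width is at most $\sum_{i\notin U}\sqrt{d_i}\le\theta^{-1/2}$. By (4), every value of $h$ is within $6\cdot2^k\epsilon$ of the set $\mathcal K=2^k\mathbb E_I\mathcal K^I+\mathcal B$, and

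$$W_{\mathcal N}(\mathcal K)\le2^k\sqrt{2B}+\sqrt{1+B}/\epsilon.$$

Values of $h$ more than $13\cdot2^k\epsilon$ apart have approximants in $\mathcal K$ more than $2^k\epsilon$ apart. Now (W4) proves the theorem. □

Corollary 1 follows directly from Theorems 1 and 2.

### A.6 Proposition 1

Each agent holds a sign $x_i$ and a clock that runs $0,1,2,2,\dots$. Actions are signs. Initially the clocks are zero and the signs are independent and uniform. The next signs are independent with a common random mean $\Theta$, whose law is as follows.

- If $a_i=x_{i+1}$ for all $i$, with indices taken cyclically, then $\Theta=\pm1/2$ with equal probabilities.
- Otherwise, $\Theta=\pm1$ with probability $1/8$ each, and $\Theta=0$ with probability $3/4$.

Both laws have $\mathbb E\Theta=0$ and $\mathbb E\Theta^2=1/4$. The next signs of any pair thus have a fixed law, so every pair has an exact surrogate kernel. The reward is the average, over ordered pairs $i\ne j$, of $a_ix_j\mathbf 1[\text{both clocks equal }1]$.

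The best expected reward at time 1 lies between $\mathbb E|\Theta|$ and $\mathbb E|\Theta|+(n-1)^{-1/2}$. Here $\mathbb E|\Theta|$ is $1/2$ in the first case and $1/4$ in the second. A centralized controller forces the first case and earns at least $\gamma/2$.

For a protocol, fix the randomness and the first message. Then $a_i$ is a function of $x_i$, so at most two initial states satisfy all the equations $a_i=x_{i+1}$. The first case therefore has probability at most $2^{B+1-n}\le1/2$. The return is at most $\gamma(3/8+(n-1)^{-1/2})$. □

## B Capacity Bounds and Hypergraph Constructions

### B.1 Theorem 3

**Upper bound.** We use the conditioning argument of Barak et al. (2011). Let $\lambda=\epsilon^2/32$, let $J$ attain $\rho=\rho(\lambda)$, and put $T=\lceil2(1+\rho)/\lambda^4\rceil$. Suppose that a parity field $h$ has $2^T$ values pairwise more than $\epsilon$ apart. Choose one input for each value, and let $x$ be uniform on these inputs.

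Let $h^J$ be obtained from $h$ by setting to zero the coefficients of the edges not contained in $J$. Then $\|h-h^J\|\le2\lambda$ pointwise, so the chosen values remain more than $\epsilon/2$ apart.

Draw $j,j',j_1,j_2,\dots$ independently from $d$. By the chain rule for mutual information, some $t<T$ satisfies

$$\mathbb E\,I(x_j;x_{j'}\mid x_{j_1},\dots,x_{j_t})\le(\ln2)/T.$$

Let $\mathcal F$ record the indices $j_1,\dots,j_t$ and the values of $x$ there. Put $A(j,j')=\mathbb E[\mathrm{Cov}(x_j,x_{j'}\mid\mathcal F)^2]$. By the Schur product theorem, $A$ is a positive semidefinite kernel, and its entries lie in $[0,1]$. Pinsker's inequality gives $\sum_{j,j'}d_jd_{j'}A(j,j')\le2/T$. As an operator on $L^2(d)$, it therefore has trace at most $1$ and Hilbert–Schmidt norm at most $\sqrt{2/T}$.

Apply Cauchy–Schwarz, and then split the spectrum of $\mathsf P_J$ at absolute value $\lambda$:

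$$\Big(\mathbb E\sum_id_i\mathrm{Var}(h_i^J(x)\mid\mathcal F)\Big)^2\le\mathrm{tr}(\mathsf P_J^2A)\le\lambda^2+\sqrt{2\rho/T}\le2\lambda^2.$$

On the other hand, two conditionally independent copies of $x$ coincide with probability at most $2^{t-T}\le1/2$. The expected sum of variances is thus at least $\frac12\cdot\frac12(\epsilon/2)^2=2\lambda$, a contradiction. Hence $K(\epsilon)<T$.

**Lower bound.** We may assume $\rho=\rho(\lambda)\ge1$. Call $J$ admissible if $d(\mathcal N\setminus J)\le\lambda$. For such $J$, let $\varphi_1,\dots,\varphi_R$ be orthonormal eigenvectors of $\mathsf P_J$ for all eigenvalues with $|\lambda_a|>\lambda$. They are supported on $J$, and $R\ge\rho$. Using Gaussians that are independent across the sets $J$, define

$$y^J=R^{-1/2}\sum_aG_a\varphi_a,\qquad\tilde y^J=R^{-1/2}\sum_a\mathrm{sgn}(\lambda_a)G_a\varphi_a.$$

Both vectors have the same coordinate variances $v_i^J$, and $\sum_id_iv_i^J=1$.

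For any probability vector $\nu$, the set $J=\{i:\nu_i\le d_i/\lambda\}$ is admissible and satisfies $\sum_i\nu_iv_i^J\le1/\lambda$. By the minimax theorem, there is a distribution $q$ on admissible sets with $v_i:=\sum_Jq_Jv_i^J\le1/\lambda$ for all $i$. Put $y=\sum_J\sqrt{q_J}\,y^J$ and $\tilde y=\sum_J\sqrt{q_J}\,\tilde y^J$. Then

$$\mathbb E\langle y,\mathsf P\tilde y\rangle_d\ge\lambda,\qquad\mathbb E|y|_{\mathcal N}^2=1,\qquad\mathrm{Var}\langle y,u\rangle_d\le1/\rho\ \text{ for all }u\in[-1,1]^n.$$

Let $\bar y$ be $\tilde y$ clipped to $[-t,t]$, where $t=\lambda^{-3/2}$. Since $|\tilde y_i-\bar y_i|\le\tilde y_i^2/(4t)$,

$$\mathbb E|\tilde y-\bar y|_{\mathcal N}^2\le\frac{3\sum_id_iv_i^2}{16t^2}\le\frac{\lambda^2}4.$$

The map $x\mapsto\mathsf Px$ on $\{\pm1\}^n$ is a parity field. Its range has an $\eta$-net in $\|\cdot\|$ with at most $2^{K(\eta)}$ points, which is also a $\sqrt{2\eta}$-net in $|\cdot|_{\mathcal N}$. Therefore

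$$\frac\lambda2\le\mathbb E\langle y,\mathsf P\bar y\rangle_d\le t\,\mathbb E\max_{x\in\{\pm1\}^n}\langle y,\mathsf Px\rangle_d\le t\Big(\sqrt{2K(\eta)/\rho}+\sqrt{2\eta}\Big).$$

Taking $\eta=\lambda^5/32$ gives the claim. □

### B.2 Theorem 4(a) and (b)

**(a)** We follow the sampling idea of Katz & Trevisan (2000). Put $\beta=(64k\delta/\epsilon^2)^{1/(k-1)}$. The claim is trivial unless $0<\beta<1$. Let $I$ contain each agent independently with probability $\beta$. Estimate $h_i(x)$ from $x_I$ by multiplying the term of each $e$ by $\mathbf 1[e\setminus i\subseteq I]\,\beta^{1-|e|}$.

This estimate $\hat h_i$ is unbiased. Two of its terms are correlated only if their hyperedges share an agent other than $i$. Its variance is therefore at most $k\delta\beta^{1-k}=\epsilon^2/64$. So each input satisfies $\|\hat h-h\|\le\epsilon/2$ with probability at least $3/4$.

Take $2^{K(\epsilon)}$ inputs whose values are pairwise more than $\epsilon$ apart. By Markov's inequality, some $I$ with $|I|\le3\beta n$ is accurate in this sense for at least half of them. These inputs have distinct restrictions to $I$, so $K(\epsilon)-1\le3\beta n$.

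**(b)** We use the quadratic-form argument of Briët & Gopi (2017). Write $h_i(x)=x^\top M_ix$ with $M_i$ symmetric. The absolute row sums of $M_i$ are at most $\delta/2$, so $\|M_i\|_{\rm op}\le\delta/2$. For symmetric $n\times n$ matrices $A_i$, Tropp (2015, Theorem 4.1.1) gives

$$\mathbb E\Big\|\sum_iG_iA_i\Big\|_{\rm op}\le\Big(2\Big\|\sum_iA_i^2\Big\|_{\rm op}\ln(2n)\Big)^{1/2}.$$

With $A_i=\sqrt{d_i}M_i$, the range of $h$ has width at most $n\delta\sqrt{\ln(2n)}$.

For the complete hypergraph, group $\sum_i\sqrt{d_i}G_ih_i(x)$ by monomials. Each of the $\binom n2$ coefficients is a centered Gaussian with standard deviation at most $1/\binom{n-1}2$. The width is thus at most $n/(n-2)\le3$. In both cases, (W4) finishes the proof. □

### B.3 Theorem 4(c) and (d)

**Lemma 7.** *Let $\mathcal H$ be 3-uniform, and suppose that the walk $\mathsf P$ on its projection has second largest eigenvalue at most $1/4$. Let $\mathcal C$ be the space of $x\in\mathbb F_3^n$ that sum to zero on every hyperedge. Then $K(c)\ge c\dim\mathcal C$, with $c$ absolute.*

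*Proof.* Let $J$ be the support of a nonzero $x\in\mathcal C$. A hyperedge that meets $J$ meets it at least twice. Hence

$$d(J)/2\le\langle\mathbf 1_J,\mathsf P\mathbf 1_J\rangle_d\le d(J)^2+d(J)/4,$$

so $d(J)\ge1/4$.

Consider the field with alphabet $\mathbb F_3$ and dimension 3 in which $\phi_{i,\{i,j,l\}}$ is the indicator vector of $-x_j-x_l$. For $x\in\mathcal C$, the value $m_i(x)$ is the indicator vector of $x_i$. The range therefore contains $3^{\dim\mathcal C}$ points at pairwise distance at least $1/2$. Apply the last claim of Lemma 1 with $C_1=27$ and $\eta=1/200$. □

**Proof of (c).** Each pair of points of $\mathbb F_3^\ell$ lies on exactly one line. The projection is thus complete, and $\delta=2/(n-1)$. Linear functions sum to zero on every line, so $\dim\mathcal C\ge\ell=\log_3n$. Apply Lemma 7. □

**Proof of (d).** The idea of using maximal minors that are affine along evaluation directions is due to Mao (2026), who builds Cayley complexes from algebraic curves. We give an elementary version based on the moment curve.

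Let $r\ge2$ and $\ell=3r-1$, and let $q$ be the least power of 3 with $q\ge\ell^2$. For $\alpha\in\mathbb F_q$, put $u_\alpha=(1,\alpha,\dots,\alpha^{\ell-1})$. The agents are the $n=q^\ell$ points of $\mathbb F_q^\ell$. The hyperedges, all of equal weight, are

$$\{y-tu_\alpha,\;y,\;y+tu_\alpha\},\qquad y\in\mathbb F_q^\ell,\ \alpha\in\mathbb F_q,\ t\in\mathbb F_q\setminus\{0\}.$$

*The projection expands.* It is the Cayley graph with generators $tu_\alpha$. Its nontrivial characters correspond to the nonzero polynomials $F$ of degree less than $\ell$. The eigenvalue of $F$ is the average over $\alpha$ of the quantity that equals $1$ if $F(\alpha)=0$ and $-1/(q-1)$ otherwise. Since $F$ has fewer than $\ell$ roots, this eigenvalue has absolute value at most $1/\ell$.

*The space $\mathcal C$ is large.* Consider the $r\times2r$ Hankel matrix $(y_{a+b})$, with $0\le a<r$ and $0\le b<2r$. Adding $tu_\alpha$ to $y$ adds the rank-one matrix $t(\alpha^a\alpha^b)$. Each $r\times r$ minor is therefore affine in $t$. In characteristic 3, it follows that each minor sums to zero on every hyperedge.

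Order monomials lexicographically, with $y_0>y_1>\cdots$. In the minor on the columns $b_0<\dots<b_{r-1}$, the variable of smallest index occurs only in the top-left entry. By induction, its leading monomial is $\prod_ay_{a+b_a}$. Distinct column sets give distinct leading monomials, so the minors are linearly independent polynomials. Their degree is $r<q$, so they are also linearly independent as functions on $\mathbb F_q^\ell$.

The equations that define $\mathcal C$ have coefficients in $\mathbb F_3$, so their solution space has the same dimension over $\mathbb F_3$ as over $\mathbb F_q$. Hence $\dim\mathcal C\ge\binom{2r}r\ge2^r$.

Finally, $3^\ell\le n\le(3\ell^2)^\ell$ implies $r\ge c\ln n/\ln\ln n$. Lemma 7 gives $K(c)\ge n^{c/\ln\ln n}$ for all large $r$. □
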